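# A Full-Newton Step Infeasible Interior-Point Algorithm with a Square-Root Parallel Speed-up for Diagonally Dominant Horizontal Linear Complementarity Problems and Comparator Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider horizontal linear complementarity problems (HLCPs) $Qx+Rs=b$ in which $Q$ and $-R$ have positive diagonals and are column diagonally dominant with ratio $1-1/T$. Fixed-point iteration gains one digit in $O(T)$ successive steps. We show that $\tilde O(\sqrt T)$ successive linear systems, of order polynomial in $n$ and $T$, suffice. The handicap does not enter this count, and the dimension $n$ enters only through logarithms.

The main tool is an infeasible interior-point algorithm with full steps for a class of monotone problems. These are built from pairwise sorting and a matrix whose absolute row and column sums are at most $1-1/T$. It follows that a comparator circuit with $m$ gates and depth $D$ can be evaluated deterministically in parallel time $\tilde O(\min\{\sqrt D,m^{1/3}\})$ with polynomially many processors. The best earlier bound known to us is $\tilde O(\min\{D,\sqrt m\})$.

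**Keywords:** Horizontal linear complementarity problem, infeasible interior-point method, diagonal dominance, comparator circuit, parallel complexity.

## 1 Introduction

Interior-point methods (IPMs) for $P_*(\kappa)$ complementarity problems go back to Kojima et al. [1]. Asadi and Mansouri [2] combined the infeasible full-Newton step scheme of Roos [3] with the directions of Darvay [4]. Their analysis of the $P_*(\kappa)$-HLCP allows the barrier update $\theta=1/(50n(1+4\kappa)^2)$, although their experiments succeed with $\theta=0.1$. This raises the question of which horizontal problems can be solved in a number of steps that is essentially independent of $n$ and $\kappa$.

For general $P_*(\kappa)$ problems, Ma, Végh and Vladu [5] reduce the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),n^{9/8}\sqrt{1+\kappa}\})$ iterations. For a single symmetric M-matrix, Vladu [6] obtains $\tilde O(n^{1/3})$ iterations, and Liu, Sidford and Tu [7] solve the associated scaling problem in polylogarithmic depth. The horizontal problem with two unrelated column diagonally dominant matrices is usually treated by splitting methods [8]. If the dominance ratio is $1-1/T$, the basic contraction estimate gives $O(T)$ iterations per digit.

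This horizontal problem contains the evaluation of comparator circuits, which defines the class CC of Mayr and Subramanian [9]. It is conjectured that CC is not contained in NC [10]. The interior-point algorithm of Feder, Megiddo and Plotkin [11] gives parallel time $\tilde O(\sqrt m)$ for $m$ gates. We know of no published improvement of that exponent.

In this paper we prove three results.

1. For the monotone *sorting problems* of Section 2.2, an infeasible IPM with full steps works with $\theta$ of order $1/(\sqrt T\log^{3/2}(nT))$ (Theorem 5.1).
2. Comparator circuits can be evaluated in parallel time $\tilde O(\min\{\sqrt D,m^{1/3}\})$ (Theorem 6.1).
3. Every column diagonally dominant HLCP as above, monotone or not, can be solved with $\tilde O(\sqrt T)$ successive linear systems per digit (Theorem 6.3). These systems belong to a polynomially larger problem, so the gain is in parallel time and not in total work.

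The first result rests on two estimates. The sensitivity of the Newton system in the maximum norm is $\tilde O(\sqrt T)$ for every positive scaling. Its derivative with respect to the scaling is larger by only a logarithmic factor.

The first estimate adapts the entropy method for random walks, see [12]. The second uses Hadamard's three-lines theorem. We also use the standard fact that a changed input of a comparator circuit propagates along a single path [9, 10]. Stopping an IPM early and finishing combinatorially is familiar from flow algorithms [13].

Section 2 defines the problems and Section 3 describes the algorithm. Section 4 analyzes one iteration and Section 5 gives the complexity bound. Section 6 treats circuits and diagonally dominant HLCPs. Section 7 contains closing remarks.

We write $e$ for the all-one vector and $e_j$ for a unit vector. Products, quotients and inequalities of vectors are componentwise, and $z_\pm=\max(\pm z,0)$. The symbol $\|\cdot\|_p$ denotes the $p$-norm or the induced matrix norm, and $\|\cdot\|$ without a subscript is the **maximum norm**. The notation $\tilde O$ hides powers of $\log(nT)$, or of $\log m$ for circuits. Throughout, $T\ge2$ is an integer and $\rho=1-1/T$.

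## 2 Preliminaries

### 2.1 The HLCP problem

Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP is

$$Qx+Rs=b,\qquad x,s\ge0,\qquad x^Ts=0. \tag{P}$$

We call (P) *$T$-dominant* if $Q$ and $-R$ have positive diagonals and, in every column of either matrix, the absolute values of the off-diagonal entries sum to at most $\rho$ times the diagonal entry. After a positive rescaling of the variables, which we always assume,

$$Q=I-A,\qquad R=-(I-B),\qquad \|A\|_1,\|B\|_1\le\rho .$$

With $x=z_+$ and $s=z_-$, problem (P) becomes

$$z=G(z):=Az_+-Bz_-+b. \tag{1}$$

Since $|z_+-z'_+|+|z_--z'_-|=|z-z'|$, the map $G$ is a $\rho$-contraction in the 1-norm. It has a unique fixed point $z^*$, and $\|z^*\|_1\le T\|b\|_1$.

### 2.2 Sorting problems

Let $\sigma:\mathbb R^{2n}\to\mathbb R^{2n}$ replace each pair $(u_i,u_{n+i})$ by its maximum and its minimum, in this order. A *sorting problem* is an equation

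$$u=W\sigma(u)+c,\qquad \|W\|_1\le\rho,\quad \|W\|_\infty\le\rho. \tag{2}$$

Its right-hand side is a $\rho$-contraction in the maximum norm, so it has a unique solution $u^*$. We assume $c\ne0$, since otherwise $u^*=0$.

Put $E=\binom II$ and $F=\binom I{-I}$. With a triple $(x,y,s)$ of $n$-vectors we associate

$$u=Ey+F(x-s),\qquad v=Ey+F(x+s). \tag{3}$$

For real triples,

$$v-\sigma(u)=2F\min(x,s). \tag{4}$$

Hence (2) is equivalent to

$$u=Wv+c,\qquad x,s\ge0,\qquad x^Ts=0. \tag{S}$$

Multiplication by $F^T(I-W)^{-1}$ eliminates the free vector $y$ and gives a problem of the form (P). It is monotone, because $u=Wv$ implies $8x^Ts=\|v\|_2^2-\|u\|_2^2\ge0$. It is convenient to keep $y$.

### 2.3 Comparator circuits

A *comparator circuit* is an acyclic network of $m$ gates. Each gate has two input slots and outputs the maximum and the minimum of their values. Each slot receives a constant 0 or 1, or an output of an earlier gate. Each output feeds at most one slot. The *depth* is the largest number of gates on a directed path.

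To evaluate the circuit means to find the vector $\bar u\in\{0,1\}^{2m}$ of slot values. It is the unique solution of

$$u=H(u):=W_0\sigma(u)+c, \tag{5}$$

where $c$ holds the constants and the 0–1 matrix $W_0$ has at most one 1 in each row and column.

Parallel time refers to a deterministic PRAM with polynomially many processors. We use two known facts.

- Rational arithmetic and the exact solution of a nonsingular rational linear system take parallel time polylogarithmic in the input length [14].
- There is an explicit comparator network that sorts $k$ inputs, with depth $O(\log^2k)$ and $O(k\log^2k)$ gates [15].

## 3 Infeasible full-Newton step IPM

We now present the algorithm for (S). Its parameters are

$$\ell=\lceil\ln(8nT)\rceil,\qquad \chi=\lceil\sqrt{\ell T}\rceil,\qquad \theta=\frac1{1500\,\ell\chi},\qquad \zeta=\frac{T\|c\|}{\theta}. \tag{6}$$

Note that $\ell\ge3$, $\chi\ge3$ and $\theta<10^{-4}$.

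### 3.1 The perturbed problem and its central path

In [2, 3] the right-hand side is perturbed. Here we perturb the matrix. For $0<\nu\le1$ let

$$W_\nu=\min\Big\{1,\frac{1-\nu}{\rho}\Big\}W,\qquad \mu=\nu\zeta^2,\qquad r_\nu=W_\nu v+c-u .$$

Then $W_1=0$, and $W_\nu=W$ for $\nu\le1/T$. By the Riesz–Thorin theorem,

$$\|W_\nu\|_p\le\min\{\rho,1-\nu\},\qquad 1\le p\le\infty. \tag{7}$$

The central path is given by $r_\nu=0$ and $xs=\mu e$. We use the neighborhood $\mathcal N(\nu)$ of all triples with

$$x,s>0,\qquad \|xs-\mu e\|\le\theta\mu,\qquad T\|r_\nu\|\le\theta\sqrt\mu. \tag{8}$$

The starting point $x=s=\zeta e$, $y=0$ has $r_1=c$, so it lies in $\mathcal N(1)$.

### 3.2 New search directions

Let $(x,y,s)\in\mathcal N(\nu)$, $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. For a vector $\xi$ put $\hat x=x(e+\xi)$ and consider

$$\begin{aligned}\Delta u-W_{\nu^+}\Delta v&=r_{\nu^+},\\ s\Delta x+\hat x\Delta s&=h:=\mu^+e-xs.\end{aligned} \tag{9}$$

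Here $\Delta u$ and $\Delta v$ are formed from $(\Delta x,\Delta y,\Delta s)$ as in (3). For $\xi=0$ this is the classical Newton system, and other values of $\xi$ change only its scaling. Define

$$\Phi(\xi)=\Delta x/x .$$

A full step makes the residual $r_{\nu^+}$ vanish, and

$$(x+\Delta x)(s+\Delta s)=\mu^+e+xs\,(\Phi(\xi)-\xi)\,\frac{\Delta s}{s}. \tag{10}$$

A fixed point of $\Phi$ therefore leads exactly to the new center. We approximate one before taking the step.

### 3.3 Description of the algorithm

**Algorithm 1. Infeasible IPM for sorting problems**

```
Input: W, c, T and an accuracy 0 < ε ≤ 1; parameters as in (6).
begin
  x := ζe;  s := ζe;  y := 0;  ν := 1;
  while ν > (εθ/(3T²))² do
  begin
    ξ := 0;
    repeat ⌈log₂(1/θ)⌉ times:
      solve (9);  ξ := any real vector within distance θ of Δx/x;
    solve (9);
    (x, y, s) := (x, y, s) + (Δx, Δy, Δs);
    ν := (1 − θ)ν;
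  end
end
```

The tolerance in the update of $\xi$ only serves to permit rounding.

### 3.4 Some useful tools

For $\lambda\in\mathbb C^n$ and $\Lambda=\operatorname{diag}(\lambda)$, let

$$J=J(\lambda)=\begin{pmatrix}\Lambda&I-\Lambda\\I-\Lambda&\Lambda\end{pmatrix}.$$

**Lemma 3.1.** *Every complex triple satisfies*

$$v=Ju+2F\big((e-\lambda)x+\lambda s\big). \tag{11}$$

*If $\lambda\in[0,1]^n$, then $\|J\|_1=\|J\|_\infty=1$. If $\|2\lambda-e\|\le1$, then $\|J\|_2\le1$.*

*Proof.* We have $JE=E$ and $JF=F(2\Lambda-I)$. Together with

$$x+s=(2\lambda-e)(x-s)+2\big((e-\lambda)x+\lambda s\big),$$

this gives (11). For $\lambda\in[0,1]^n$ the matrix $J$ is doubly stochastic. The last claim holds because the orthogonal matrix $(E\;F)/\sqrt2$ diagonalizes $J$. □

**Lemma 3.2.** *Let $\Psi$ be a $\mathbb C^n$-valued map, holomorphic near $\{\xi\in\mathbb C^n:\|\xi\|\le1/2\}$. Suppose that $\|\Psi\|\le\omega\exp(\ell)$ on this set and $\|\Psi\|\le\omega$ at its real points. Then $\Psi$ has Lipschitz constant at most $22\ell\omega$ on the real cube $\|\xi\|\le1/4$.*

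*Proof.* Fix $\xi$ in that cube, a real $d$ with $\|d\|\le1$, and an index $i$. Put

$$f(w)=\Psi_i\big(\xi+\tfrac18d\sin w\big).$$

In the strip $|\operatorname{Im}w|\le1$ we have $|\sin w|<2$. Thus $f$ is holomorphic there and bounded by $\omega\exp(\ell)$. On the real axis it is bounded by $\omega$.

The three-lines theorem, applied to each half of the strip, gives $|f(w)|\le\omega\exp(\ell|\operatorname{Im}w|)$. Cauchy's estimate on the circle $|w|=1/\ell$ yields $|f'(0)|\le\exp(1)\ell\omega$. The derivative of $\Psi_i$ at $\xi$ in direction $d$ equals $8f'(0)$, and $8\exp(1)<22$. □

## 4 Analysis of the full step

### 4.1 An upper bound for the sensitivity

A direct summation of the Neumann series would give a bound of order $T$ in the next lemma. The square root is the source of all our results.

**Lemma 4.1.** *Let $V$ be a real matrix with $\|V\|_1,\|V\|_\infty\le\rho$, and let $\lambda\in[0,1]^n$. If $|a_i|\le\alpha\sqrt{\lambda_i(1-\lambda_i)}$ for all $i$, then*

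$$\|(I-VJ)^{-1}VFa\|\le2.4\,\alpha\chi .$$

*Proof.* Fix an index $j$. Define $g^0=V^Te_j$ and $g^{t+1}=V^TJg^t$, and put

$$d_{ti}=g^t_i-g^t_{n+i},\qquad m_{ti}=\max\{|g^t_i|,|g^t_{n+i}|\}.$$

By the Neumann series, the $j$-th component in question equals $\sum_{t\ge0}\sum_id_{ti}a_i$. Terms with $m_{ti}=0$ vanish and are omitted below.

Let $p=1+1/\ell$. On $[-m,m]$ the function $|\cdot|^p$ is strongly convex with modulus $p(p-1)m^{p-2}$. Applying this to both components of each pair gives

$$\|Jg^t\|_p^p\le\|g^t\|_p^p-p(p-1)\sum_i\lambda_i(1-\lambda_i)\,d_{ti}^2\,m_{ti}^{p-2}.$$

We have $\|V^T\|_p\le1$ and $\|g^0\|_p\le1$, so these inequalities telescope to

$$\sum_{t,i}\lambda_i(1-\lambda_i)\,d_{ti}^2\,m_{ti}^{p-2}\le\frac1{p(p-1)}\le\ell. \tag{12}$$

Next, $\sum_im_{ti}\le\|g^t\|_1\le\rho^t$ and $2-p\ge1/2$. By Hölder's inequality,

$$\sum_{t,i}m_{ti}^{2-p}\le n^{p-1}\sum_t\rho^{t/2}\le2\exp(1)\,T. \tag{13}$$

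The Cauchy–Schwarz inequality, (12) and (13) give

$$\sum_{t,i}|d_{ti}a_i|\le\alpha\sqrt{2\exp(1)\,\ell T}\le2.4\,\alpha\chi .\qquad□$$

**Lemma 4.2.** *Every triple in $\mathcal N(\nu)$ satisfies $\|v\|\le12\chi\zeta$. Moreover, with $\gamma=\max\{1/T,\nu^+\}$,*

$$\|r_{\nu^+}\|/\gamma\le13\,\theta\chi\sqrt\mu .$$

*Proof.* Take $\lambda=x/(x+s)$ in (11). Then $v=Ju+2Fa$, where

$$a=\frac{2xs}{x+s}=2\sqrt{xs}\sqrt{\lambda(e-\lambda)}.$$

Hence $(I-W_\nu J)u=2W_\nu Fa+c-r_\nu$. We apply Lemma 4.1 with $\alpha=2.01\sqrt\mu$, and use $\|(I-W_\nu J)^{-1}\|\le T$ for the other two terms. This gives

$$\|u\|\le9.65\chi\sqrt\mu+\theta\zeta+\theta\sqrt\mu .$$

As $2\|a\|\le2.01\sqrt\mu$ and $\chi\ge3$,

$$\|v\|\le11\chi\sqrt\mu+\theta\zeta. \tag{14}$$

Since $\sqrt\mu\le\zeta$, the first claim follows.

If $\nu\le1/T$, then $r_{\nu^+}=r_\nu$, and the second claim follows from (8). Otherwise $\zeta\le\sqrt{T\mu}\le\chi\sqrt\mu$, so (14) gives $\|v\|\le12\chi\sqrt\mu$. Since $\|W_{\nu^+}-W_\nu\|\le\theta\nu$,

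$$\frac{\|r_{\nu^+}\|}{\gamma}\le T\|r_\nu\|+\frac{\theta\nu}{\nu^+}\|v\|\le\theta\sqrt\mu+\frac{12\,\theta\chi\sqrt\mu}{1-\theta}\le13\,\theta\chi\sqrt\mu .\qquad□$$

### 4.2 Upper bounds for the search directions

Put $\omega=32\theta\chi$. By (6), $\omega\le1/(46\ell)$.

**Lemma 4.3.** *Let $(x,y,s)\in\mathcal N(\nu)$. Near the complex set $\|\xi\|\le1/2$, system (9) has a unique solution, which is holomorphic in $\xi$. On this set,*

$$\max\Big\{\Big\|\frac{\Delta x}{x}\Big\|,\Big\|\frac{\Delta s}{s}\Big\|\Big\}\le\begin{cases}\omega&\text{for real }\xi,\\ \omega\exp(\ell)&\text{for complex }\xi.\end{cases}$$

*Proof.* Let $V=W_{\nu^+}$, $\lambda=\hat x/(\hat x+s)$ and $a=h/(\hat x+s)$. The second equation of (9) reads $(e-\lambda)\Delta x+\lambda\Delta s=a$. By (11), system (9) is therefore equivalent to

$$(I-VJ)\Delta u=2VFa+r_{\nu^+}, \tag{15}$$

together with $\Delta y=E^T\Delta u/2$, $\Delta z=F^T\Delta u/2$ and

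$$\frac{\Delta x}{x}=\frac{(e+\xi)\Delta z+h/x}{\hat x+s},\qquad \frac{\Delta s}{s}=\frac{-\Delta z+h/s}{\hat x+s}. \tag{16}$$

Whenever $\operatorname{Re}\hat x>0$, we have $|2\lambda-e|=|\hat x-s|/|\hat x+s|\le e$. Lemma 3.1 and (7) then give $\|(I-VJ)^{-1}\|_2\le1/\gamma$. This proves existence, uniqueness and holomorphy.

Now let $\|\xi\|\le1/2$. By (8),

$$\|h\|\le2\theta\mu,\qquad |\hat x+s|\ge x/2+s\ge\sqrt{2xs}\ge1.4\sqrt\mu\,e .$$

Since $\|\Delta z\|\le\|\Delta u\|$, (16) implies

$$\max\Big\{\Big\|\frac{\Delta x}{x}\Big\|,\Big\|\frac{\Delta s}{s}\Big\|\Big\}\le\frac{1.5\,\|\Delta u\|}{1.4\sqrt\mu}+5\theta. \tag{17}$$

Suppose that $\xi$ is real. Then $\lambda\in(0,1)^n$ and $\|(I-VJ)^{-1}\|\le1/\gamma$. Also

$$\frac{|a|}{\sqrt{\lambda(e-\lambda)}}=\frac{|h|}{\sqrt{\hat xs}}\le3\theta\sqrt\mu\,e .$$

Lemmas 4.1 and 4.2, applied to (15), yield

$$\|\Delta u\|\le(14.4+13)\,\theta\chi\sqrt\mu\le28\,\theta\chi\sqrt\mu .$$

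So the right-hand side of (17) is at most $30\theta\chi+5\theta\le\omega$.

For complex $\xi$ we use $\|a\|\le1.5\,\theta\sqrt\mu$ and the 2-norm:

$$\|\Delta u\|\le\|\Delta u\|_2\le\sqrt{2n}\,(3T+13\chi)\,\theta\sqrt\mu\le28\exp(\ell)\,\theta\chi\sqrt\mu .$$

Substitution in (17) completes the proof. □

### 4.3 Value for θ

**Lemma 4.4.** *With $\theta$ as in (6), one main iteration maps a triple in $\mathcal N(\nu)$ to a triple with*

$$x^+,s^+>0,\qquad r_{\nu^+}=0,\qquad \|x^+s^+-\mu^+e\|\le\theta\mu^+/2 .$$

*In particular, the new triple lies in $\mathcal N(\nu^+)$.*

*Proof.* By Lemmas 3.2 and 4.3, $\Phi$ has Lipschitz constant at most $22\ell\omega<1/2$ on the real cube $\|\xi\|\le1/4$. The inner iterates $\xi^0=0,\xi^1,\dots$ have norm at most $\omega+\theta$, so they stay in this cube.

Let $d_j=\|\Phi(\xi^j)-\xi^j\|$. Then $d_0\le\omega$ and

$$d_{j+1}\le\|\Phi(\xi^{j+1})-\Phi(\xi^j)\|+\theta\le\tfrac12(d_j+\theta)+\theta .$$

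Hence $d_j\le2^{-j}\omega+3\theta$, and the last inner iterate has $d_j\le4\theta$. By (10),

$$\|x^+s^+-\mu^+e\|\le(1+\theta)\mu\cdot4\theta\omega\le\theta\mu^+/2 .$$

Positivity follows from $\omega<1$, and the residual vanishes by (9). □

## 5 Complexity analysis

**Theorem 5.1.** *For a sorting problem (2) and $0<\varepsilon\le1$, Algorithm 1 returns a triple with $\|u-u^*\|\le\varepsilon\|c\|$. It solves*

$$O\Big(\sqrt T\,\log^{5/2}(nT)\,\log\frac{nT}{\varepsilon}\Big)$$

*linear systems of the form (15), each of order $2n$.*

*Proof.* By Lemma 4.4, every iterate lies in its neighborhood. There are at most

$$\Big\lceil\frac2\theta\ln\frac{3T^2}{\varepsilon\theta}\Big\rceil$$

main iterations, and each solves $1+\lceil\log_2(1/\theta)\rceil=O(\ell)$ systems. This gives the count.

At termination $W_\nu=W$ and $\sqrt\mu\le\varepsilon\|c\|/(3T)$. By (4) and (8),

$$\|W\sigma(u)+c-u\|\le2\sqrt{(1+\theta)\mu}+\|r_\nu\|\le3\sqrt\mu .$$

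The contraction property gives $\|u-u^*\|\le3T\sqrt\mu\le\varepsilon\|c\|$. □

For the parallel bounds we must also control the length of the numbers.

**Lemma 5.2.** *After each main iteration, every component of $(x^+,y^+,s^+)$ may be changed by at most $\tau=\theta\mu^+/(30\chi\zeta T)$ without leaving $\mathcal N(\nu^+)$.*

*Proof.* By Lemma 4.2 and (3), the components of $x^++s^+$ and $|y^+|$ are at most $12\chi\zeta$. Each product $x_i^+s_i^+$ therefore changes by at most $13\chi\zeta\tau\le\theta\mu^+/2$. Each of $x_i^+,s_i^+$ is at least $x_i^+s_i^+/(12\chi\zeta)>\tau$, so positivity is kept. The residual, which was zero, becomes at most $6\tau\le\theta\sqrt{\mu^+}/T$. □

Suppose that the data are rational of length $L$. We round $\xi$ and the iterates to dyadic numbers within the allowed tolerances. All numbers then have length polynomial in $n,T,L$ and $\log(1/\varepsilon)$. Each system can thus be solved in parallel time polylogarithmic in these quantities.

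## 6 Applications

### 6.1 Comparator circuits

**Theorem 6.1.** *A comparator circuit with $m\ge2$ gates and depth $D$ can be evaluated with $O(\sqrt D\log^{7/2}m)$ successive linear systems of order $2m$. It can be evaluated in parallel time $\tilde O(\min\{\sqrt D,m^{1/3}\})$.*

*Proof.* We may assume $c\neq0$ in (5), so that $\|c\|=1$. Consider the sorting problem with $W=\rho W_0$. Maximum and minimum are monotone and positively homogeneous. Induction along the circuit therefore gives

$$\rho^D\bar u\le u^*\le\bar u. \tag{18}$$

*The bound in $D$.* Take $T=2D$, so that $\rho^D\ge1/2$. By (18), $u_j^*=0$ if $\bar u_j=0$, and $u_j^*\ge1/2$ otherwise. Theorem 5.1 with $\varepsilon=1/5$ determines $\bar u$. With the rounding of Lemma 5.2, the parallel time is $\tilde O(\sqrt D)$.

*The bound in $m$.* Take $T=\lceil m^{2/3}\rceil$ and $\varepsilon=1/T$. Run Algorithm 1, in time $\tilde O(m^{1/3})$, and project its output onto $[0,1]^{2m}$. The resulting $u$ satisfies $\|u-u^*\|\le1/T$. Since $\|H(u^*)-u^*\|\le1/T$ and $H$ is nonexpansive in the maximum norm,

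$$\|H(u)-u\|_1\le2m\cdot\frac3T\le6m^{1/3}.$$

For $0\le t<1$, let $[u]_t$ be the 0–1 vector that marks the components exceeding $t$. Each component of $H$ is a constant 0 or 1, a maximum or a minimum. Hence $H([u]_t)=[H(u)]_t$, and

$$\int_0^1\|H([u]_t)-[u]_t\|_1\,dt=\|H(u)-u\|_1 .$$

There are at most $2m+1$ distinct vectors $[u]_t$, and we test them in parallel. We obtain a 0–1 vector $w$ with at most $6m^{1/3}$ *violated* slots, meaning slots $j$ with $w_j\ne H_j(w)$.

It remains to remove the violations. Flip a violated slot. Exactly one output of its gate changes. If this output feeds no slot, stop. If it feeds a violated slot, that slot becomes correct, and we also stop. Otherwise flip the slot it feeds and continue.

This process lowers the number of violated slots. Because the circuit is acyclic, it visits no gate twice. The successor of each slot is therefore determined by the vector $w$ before the flips, and pointer jumping finds the whole path in polylogarithmic time. After at most $6m^{1/3}$ repetitions we have $w=H(w)$, that is, $w=\bar u$.

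Running the two procedures side by side gives the minimum. □

**Corollary 6.2.** *Consider a bipartite graph with $N$ vertices and $m$ edges in a prescribed order. Its greedy matching can be computed in parallel time $\tilde O(m^{1/3})$. For the lexicographic order, time $\tilde O(\sqrt N)$ also suffices.*

*Proof.* We use the standard encoding [9, 10]. Each left vertex has a wire starting at 1, and each right vertex has a wire starting at 0. For each edge in turn, a gate sends the minimum to the left wire and the maximum to the right wire.

A left wire carries 1 exactly while its vertex is unmatched, and a right wire carries 0 exactly while its vertex is unmatched. So an edge is chosen exactly when its gate receives $(1,0)$. In the lexicographic order, the gate of edge $(i,j)$ depends only on gates with smaller $i+j$. The depth is then at most $N$. □

### 6.2 Diagonally dominant HLCPs

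A $T$-dominant HLCP need not be monotone, and it imposes no condition on row sums. We obtain both properties by passing to a larger problem.

**Theorem 6.3.** *Let (P) be $T$-dominant and $0<\varepsilon\le1$. A vector $z$ with $\|z-z^*\|_1\le\varepsilon\|b\|_1$ can be computed with*

$$O\Big(\sqrt T\,\log^{9/2}(nT)\,\log\frac T\varepsilon\Big)$$

*successive linear systems, each of order $\tilde O(n^4T^3)$.*

*For rational data of length $L$, the parallel time is $\sqrt T\log(T/\varepsilon)$ times a factor polylogarithmic in $n,T,L$ and $\log(2/\varepsilon)$. The number of processors is polynomial in these four quantities.*

*Proof.* Suppose that we know $z^0$ and $\delta>0$ with $\|z^0-z^*\|_1\le\delta$. We construct one circuit whose evaluation reduces this bound to $\delta/4$. Put

$$K=64n^2T,\qquad U=160\,nTK,\qquad \eta=\delta/U .$$

We work with grid points $z=z^0+\eta q$, where $q\in\{-U,\dots,U\}^n$. Such a point is encoded by bits $\beta_{ik}$ for $-U<k\le U$, with $\beta_{ik}=1$ exactly when $q_i\ge k$.

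*Step 1: using each bit at most once.* The map $G$ in (1) is a sum of functions of single coordinates. Hence

$$\frac{G(z)-z^0}{\eta}=g+\sum_{i,k}\beta_{ik}\,p_{ik},\qquad g=\frac{G(z^0-\delta e)-z^0}{\eta}. \tag{19}$$

Here $\eta p_{ik}\in\mathbb R^n$ is the increment of $G$ as $z_i$ crosses the cell $[z_i^0+(k-1)\eta,\,z_i^0+k\eta]$, and $\|p_{ik}\|_1\le1$.

Fix $i$. On the run of nonnegative cells, $p_{ik}$ is column $i$ of $A$. On the run of nonpositive cells, it is column $i$ of $B$. At most one cell belongs to neither run. Cut each run into blocks of $K$ consecutive cells, so that at most $2K$ cells in total lie outside all blocks.

We replace $p_{ik}$ by a vector $\hat p_{ik}\in\{0,\pm e_1,\dots,\pm e_n\}$. In a block with common column $p$, give the value $\operatorname{sign}(p_j)e_j$ to $\lfloor K|p_j|\rfloor$ cells, for every $j$. This is possible because $\|p\|_1\le1$. All other cells get 0.

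Over a complete block, the sum of $p_{ik}-\hat p_{ik}$ has 1-norm at most $n$. The cells with $\beta_{ik}=1$ comprise at most $2U/K$ complete blocks, part of one further block, and at most $2K$ cells outside the blocks. Thus

$$\Big\|\sum_k\beta_{ik}(p_{ik}-\hat p_{ik})\Big\|_1\le\frac{2Un}{K}+4K .$$

Define $q'$ as the projection of $\lfloor g\rfloor+\sum_{i,k}\beta_{ik}\hat p_{ik}$ onto $[-U,U]^n$. Before projection, this vector differs from (19) in the 1-norm by at most

$$\frac{2Un^2}{K}+4nK+n\le\frac U{16T}.$$

The box contains $(z^*-z^0)/\eta$. So $z'=z^0+\eta q'$ satisfies

$$\|z'-z^*\|_1\le\rho\|z-z^*\|_1+\frac{\delta}{16T}.$$

After $2T$ applications of the map $q\mapsto q'$, starting from $q=0$, the error is at most $\exp(-2)\delta+\delta/16<\delta/4$.

*Step 2: the circuit.* For each $j$, collect the bits $\beta_{ik}$ with $\hat p_{ik}=e_j$ and the complements $1-\beta_{ik}$ with $\hat p_{ik}=-e_j$. Before projection, $q'_j$ is a known integer plus the number of ones in this collection.

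Sort the collection. Each bit encoding $q'_j$ is then either a constant or one of the sorted outputs, and no output is used twice. Each old bit enters at most one collection.

Complements are removed by the usual double-rail construction. Every wire is accompanied by its complement, every gate is duplicated, and a negation exchanges the two wires.

The $2T$ applications therefore form a comparator circuit of depth $O(T\log^2(nT))$ with $\tilde O(nUT)=\tilde O(n^4T^3)$ gates. By Theorem 6.1, it is evaluated with $O(\sqrt T\log^{9/2}(nT))$ systems.

*Step 3: repetition.* The case $b=0$ is trivial. Otherwise start with $z^0=0$ and $\delta=T\|b\|_1$, and perform $\lceil\log_4(T/\varepsilon)\rceil$ stages.

Building a circuit requires only arithmetic, rounding and prefix sums, which take polylogarithmic parallel time. After $t$ stages, the components of $z^0$ are integer multiples of $4^{-t}T\|b\|_1/U$, so their lengths remain polynomial. □

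The next proposition gives the reduction in the other direction.

**Proposition 6.4.** *Evaluating a comparator circuit with $m$ gates reduces to finding $z^*$ within $1/4$ in the 1-norm for a $T$-dominant HLCP with $n=m$, $T=8m^2$ and $b\in\{0,\pm1\}^m$. Consequently, a polylogarithmic factor in place of $\sqrt T$ in the parallel time of Theorem 6.3 would imply $\mathrm{CC}\subseteq\mathrm{NC}$.*

*Proof.* For each gate $i$, let $z_i\in\{0,\pm1\}$ be the sum of its two inputs minus 1. Its minimum output is $(z_i)_+$ and its maximum output is $1-(z_i)_-$. Hence

$$z=A_0z_+-B_0z_-+b,$$

where $A_0$ and $B_0$ are strictly triangular 0–1 matrices with at most one 1 per column.

Take $A=\rho A_0$ and $B=\rho B_0$ in (1). Then $\|G(z)-z\|_1\le m/T$. By triangularity, $m$ applications of $G$ take $z$ to $z^*$. So $\|z^*-z\|_1\le m^2/T=1/8$, and rounding the approximate solution recovers $z$. □

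## 7 Concluding remarks and further research

For sorting problems, the barrier update of an infeasible IPM with full steps can be taken of order $1/\sqrt T$, up to logarithms. This gives a square-root parallel speed-up for all comparator circuits and all $T$-dominant HLCPs. It also lowers the exponent for circuit evaluation from $1/2$ to $1/3$.

The results do not cover general $P_*(\kappa)$ pairs, and the constants are not intended for computation. Two questions remain open here. The first is whether Theorem 6.3 holds with linear systems of order $O(n)$. The second is whether the $m^{1/3}$ bound extends to networks with feedback, and hence to general stable matching instances. Theorem 5.1 permits feedback, but the removal of violated slots in Theorem 6.1 uses acyclicity.
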